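\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title{On the Convergence of Local Score Machines to Patch Mosaics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local score machines of Kamb and Ganguli are closed-form models of convolutional diffusion samplers. They explain novel images as \emph{locally consistent mosaics} of training patches. The theorem behind this explanation assumes that the sampler converges as the noise vanishes, and it has remained open whether it does.

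We show that it need not. We give three training images for which, with $3\times3$ windows on an $N\times N$ grid, a positive fraction of the pixels oscillate forever with probability $1-e^{-\Omega(N^2)}$. This holds for DDIM, for DDPM, and for their fine discretizations. The failure is also typical: for $n$ independent training images from any Lipschitz density, the probability that DDIM has no limit does not vanish as $n\to\infty$. In the positive direction, we prove that DDIM with the local score of any two images converges almost surely, and that for every training set a limit, when it exists, is almost surely a mosaic.
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Score-based diffusion models} turn Gaussian noise into an image by applying a denoiser at decreasing noise levels \cite{ho,ddim,song}. With the optimal denoiser of a finite training set, they can only return a training image. Kamb and Ganguli \cite{kg} explained why convolutional models do more. They computed the optimal denoiser under the constraint that each pixel sees only a small window, with or without translation equivariance. The resulting \emph{local score machines} predict individual outputs of trained convolutional networks, with median $r^2$ near $0.95$ on four standard datasets.

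Their description of the generated images is \cite[Theorem 4.1]{kg}. It says that each output pixel equals the central pixel of the training patch nearest to the surrounding window. Such an image is called a locally consistent patch mosaic. The theorem is conditional: it assumes that the trajectory and its time derivative both have limits at zero noise. To our knowledge, this hypothesis has been neither proved nor refuted, even for the leading example of \cite{kg}, in which the training set is one black and one white image. This paper settles the following question:

\begin{center}
\itshape Does a local score machine almost surely converge to a patch mosaic?
\end{center}

The usual argument for convergence identifies the sampler with the time reversal of a noising process. It is not available here, since a local score is in general not even a gradient. Cao, Wu and Chandramoorthy \cite{cwc} also had to do without time reversal in their study of diffusion guidance, and they argued path by path. They wrote the drift as a pull toward tilted means, replaced these means by nearest points at small noise, and deduced that the distance to a convex set contracts, even under Brownian noise and discretization. They used this to bring a sampler to the target support. We use the same idea to confine a sampler near a convex set that contains \emph{no} mosaic.

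\subsection{Main contributions}

\begin{itemize}
\item \textbf{Convergence can fail with probability close to one.} For an explicit set of three images, each of the three machines of \cite{kg} leaves $\Omega(N^2)$ pixels oscillating, except with probability $e^{-\Omega(N^2)}$. Neither injected noise nor small steps prevent this (Theorems \ref{thm:three} and \ref{thm:ddpm}).
\item \textbf{More data does not restore convergence.} For i.i.d.\ training images from any Lipschitz density and any fixed nontrivial window, the failure probability of DDIM does not tend to zero with the sample size (Theorem \ref{thm:iid}).
\item \textbf{What remains true.} The hypothesis on the time derivative can almost surely be dropped (Theorems \ref{thm:limit} and \ref{thm:ddpm}). For DDIM with the local score of two images, both hypotheses can be dropped (Theorem \ref{thm:two}). This covers the black and white example, and shows that three is the least number of images in a counterexample for the non-equivariant machine.
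\end{itemize}

\subsection{Related works}

\paragraph{Local models of diffusion.}
Patch-based denoisers were proposed as models of trained networks in \cite{kg} and, concurrently, in \cite{niedoba}. Later work studies their pattern-forming instabilities \cite{ambrogioni}, their long-distance expansion \cite{neogi}, and their analogues for discrete diffusion \cite{bechara}. These works concern other aspects of the dynamics, and \cite[Theorem 4.1]{kg} is the closest result to ours.

\paragraph{Terminal behavior of exact and guided samplers.}
The view of a denoiser as an approximate projection appears in \cite{permenter,wan}. Wan et al.\ \cite{wan} prove terminal convergence of the exact flow for discrete and manifold data. Liu and Zuazua \cite{lz} prove endpoint convergence for signed mixtures of two scores with finite supports, and Biccari et al.\ \cite{biccari} give endpoint rates for flow matching on a finite training set. The drift is a gradient in all these results, as it is in \cite{cwc}. Our results show that endpoint convergence does not survive the locality constraint.

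\paragraph{Ideas from dynamical systems.}
Attracting polygonal cycles are classical in learning in games \cite{shapley,gh} and in switching networks \cite{glass}. Our two-pixel oscillator is of this type. The work here is to realize it with the patches of a training set and to show that the sampler finds it. The energy in our two-image proof is a time-dependent version of Hopfield's \cite{hopfield}. Liouville's formula has been used to rule out attracting mixed equilibria in games \cite{flokas}; we use it to bound a posterior variance along trajectories.

\subsection{Organization}
Section \ref{sec:bg} defines the samplers and the machines. Sections \ref{sec:ddim} and \ref{sec:ddpm} state the results for DDIM and DDPM and explain the mechanisms. Section \ref{sec:disc} discusses what remains open. The appendices contain the proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $z_\Omega$ for the restriction of $z\in\R^d$ to a set $\Omega$ of coordinates. For a closed set $K$, the set $K^\rho$ consists of the points within $\ell^\infty$ distance $\rho$ of $K$. For a bounded real function or sequence, $\osc$ denotes its $\limsup$ minus its $\liminf$ at infinity. Constants $C$ may change from line to line.

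\section{Background}\label{sec:bg}

\subsection{Diffusion samplers}

Fix a horizon $T>0$, and let $\lambda_t=e^{-t}$ and $\sigma_t=(e^{2t}-1)^{1/2}$. A denoiser $m\colon\R^d\times(0,\infty)\to\R^d$ defines the score estimate $S_t(x)=(\lambda_t m(x/\lambda_t,\sigma_t)-x)/(1-\lambda_t^2)$ and the reverse process
\[
\dd x_t=\big(x_t+\kappa S_{T-t}(x_t)\big)\dd t+\sqrt{2(\kappa-1)}\,\dd B_t,\qquad 0\le t<T.
\]
The seed $x_0\sim\mathcal N(0,I_d)$ is independent of the Brownian motion. DDIM is $\kappa=1$ and DDPM is $\kappa=2$. Put $z=x_t/\lambda_{T-t}$ and $s=-\log\sigma_{T-t}$. With a new Brownian motion, again called $B$, the process becomes
\begin{equation}\label{eq:flow}
\dd z=\kappa\big(m(z,e^{-s})-z\big)\dd s+\sqrt{2(\kappa-1)}\,e^{-s}\dd B_s,\qquad s\ge s_0:=-\log\sigma_T .
\end{equation}
Convergence of $x_t$ as $t\to T$ is equivalent to convergence of $z(s)$ as $s\to\infty$. Other noise schedules are time changes of \eqref{eq:flow}.

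Given a grid $s_0<s_1<\cdots\to\infty$ with steps $\Delta_k=s_{k+1}-s_k$, we may freeze the denoiser at $m^k=m(z^k,e^{-s_k})$ on $[s_k,s_{k+1})$. Integrating \eqref{eq:flow} then gives the standard DDIM and DDPM updates
\begin{equation}\label{eq:disc}
z^{k+1}=m^k+e^{-\kappa\Delta_k}(z^k-m^k)+(\kappa-1)e^{-s_{k+1}}\sqrt{1-e^{-2\Delta_k}}\,Z_k,
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors.

\subsection{Local score machines and mosaics}

An image has $N\times N$ pixels with a fixed number of channels, and $d$ scalar coordinates in all. Fix an odd $P\le N$. The \emph{window} $\Omega_i$ of coordinate $i$ consists of all channels of the $P\times P$ square centered at its pixel. The \emph{dictionary} $\cP_i$ is a finite multiset in $\R^{\Omega_i}$. Kamb and Ganguli consider three choices.
\begin{itemize}
\item \emph{Local score (LS).} The grid is periodic, and $\cP_i$ consists of the restrictions of the training images to $\Omega_i$.
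\item \emph{Equivariant local score (ELS).} The same, using all translates of the training images.
\item \emph{Boundary-broken ELS.} Windows are cut at the border of the image, and $\cP_i$ consists of the training patches at all positions whose window is cut in the same way as $\Omega_i$.
\end{itemize}
The \emph{posterior} of coordinate $i$ at $(z,\sigma)$ gives $\varphi\in\cP_i$ a probability proportional to $\exp(-\|z_{\Omega_i}-\varphi\|^2/2\sigma^2)$. Let $m_i(z,\sigma)$ and $v_i(z,\sigma)$ be the mean and variance of the central value $\varphi_i$ under this posterior. A machine is the process \eqref{eq:flow} with this denoiser. Since $m$ is smooth, bounded, and globally Lipschitz in $z$ on bounded intervals of $s$, solutions exist and are unique.

\begin{defn}
An image $a\in\R^d$ is a \emph{mosaic} if for every $i$ some patch $\varphi\in\cP_i$ nearest to $a_{\Omega_i}$ has $\varphi_i=a_i$.
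\end{defn}

This is the local consistency of \cite{kg}, with ties allowed. There are finitely many mosaics, and every training image is one.

\section{Results for DDIM}\label{sec:ddim}

Throughout this section $\kappa=1$.

\subsection{Summary of main results}

We start with the positive results.

\begin{thm}\label{thm:limit}
For every finite training set and each of the three machines, the following holds almost surely: if $z(s)$ converges, then its limit is a mosaic.
\end{thm}
\begin{proof}
See Appendix \ref{pf:limit}.
\end{proof}

\begin{thm}\label{thm:two}
For the LS machine of any two training images, $z(s)$ almost surely converges to a mosaic.

In particular, consider the LS or ELS machine of one black and one white image with a single channel. Its limit is almost surely a black and white image in which every pixel has the majority color of its window. Every such image occurs with positive probability.
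\end{thm}
\begin{proof}
See Appendix \ref{pf:two}.
\end{proof}

A null set of seeds has to be excluded in both theorems, because the mid-gray image is stationary in the black and white example.

We now turn to the counterexample. Take one channel, $P=3$, and $N$ a multiple of $8$. Define three \emph{dashes}
\begin{equation}\label{eq:dash}
D_1=(200-\sqrt2,\,150,\,150,\,200-\sqrt6),\quad D_2=(200,151,152,197),\quad D_3=(200,148,151,200).
\end{equation}
Divide the grid into $8\times8$ tiles. The $k$-th training image shows $D_k$ in row 4, columns 3--6 of every tile, and is zero elsewhere.

\begin{thm}\label{thm:three}
There are $c_0,\Delta>0$, depending only on $T$, such that the following holds for these three images, every $N\in8\mathbb N$, and each of the three machines. With probability at least $1-e^{-c_0N^2}$,
\[
\#\{i:\ \osc z_i\ge 1/3\}\ \ge\ c_0N^2 .
\]
The same holds for the scheme \eqref{eq:disc} on any grid with $\sup_k\Delta_k\le\Delta$.
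\end{thm}
\begin{proof}
See Appendix \ref{pf:three}.
\end{proof}

\begin{rem}
A continuous path whose distance to a finite set tends to zero must converge. So in Theorem \ref{thm:three} the distance from $z(s)$ to the set of mosaics does not tend to zero. The analogue for local scores of the support robustness in \cite{cwc} is therefore false.
\end{rem}

The images above are designed. The next result shows that large random training sets also cause oscillations.

\begin{ass}\label{ass}
The image size, the number of channels and $P$ are fixed, with $3\le P<N$. The $n$ training images are independent, with a common density $f$ that is supported on $[0,1]^d$ and Lipschitz on $[0,1]^d$.
\end{ass}

\begin{thm}\label{thm:iid}
Under Assumption \ref{ass}, consider the LS or ELS machine, and let $D=|\Omega_i|$. For every $\delta>0$ there are $c_\delta>0$ and $n_\delta$ such that for all $n\ge n_\delta$, with probability at least $1-\delta$ over the training set,
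\[
\Prob_{\mathrm{seed}}\Big(\max_i\,\osc z_i\ge\tfrac23\,n^{-1/D}\Big)\ \ge\ c_\delta .
\]
The constants may depend on $f$, $T$ and the dimensions, but not on $n$.
\end{thm}
\begin{proof}
See Appendix \ref{pf:iid}.
\end{proof}

\begin{rem}
The amplitude $n^{-1/D}$ is the order of the distance between neighboring patches in a dictionary. This is the scale on which being a mosaic is a nontrivial constraint.
\end{rem}

\subsection{Intuition: convex sets without mosaics}

At small noise, \eqref{eq:flow} pulls each pixel toward the central value of its nearest patch. Two adjacent pixels have different windows, so they can be choosing between different pairs of patches. Their influences on each other can then have opposite signs. After centering and scaling two such pixels to $p,q\in[-1,1]$, we can obtain
\[
p'=\sgn(p+2q)-p,\qquad q'=\sgn(q-2p)-q .
\]
Put $X=p+2q$ and $Y=q-2p$. Off the axes, $(|X|+|Y|)'=2-(|X|+|Y|)$, and the pair circles the square $|X|+|Y|=2$.

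To keep this going, the surrounding pixels must stay where they are. We find a convex box that the denoiser approximately maps into itself, and apply the contraction argument of \cite{cwc}. In Theorem \ref{thm:three}, the box involves boundedly many pixels and persists whatever the rest of the image does, so a large image offers many independent chances to enter one. In Theorem \ref{thm:iid}, the dictionaries look like independent Poisson processes at scale $n^{-1/D}$. Suitable boxes then occur around a set of images whose volume is bounded below.

The positive results come from the identity $\partial m_i/\partial z_i=v_i/\sigma^2$. The flow expands volume very quickly while a pixel is undecided between two values. Bounded trajectories leave little room for expansion, so almost every trajectory is rarely undecided. For two images the interactions are also symmetric, and an energy function rules out cycles.

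\section{Results for DDPM}\label{sec:ddpm}

\subsection{Summary of main results}

\begin{thm}\label{thm:ddpm}
Theorems \ref{thm:limit} and \ref{thm:three}, including the statement about the scheme \eqref{eq:disc}, also hold for $\kappa=2$. Probabilities now refer to both the seed and the injected noise.
\end{thm}
\begin{proof}
The proofs in Appendix \ref{app:both} are written for $\kappa\in\{1,2\}$.
\end{proof}

\subsection{Intuition: separating the noise}

Write $z=y+\xi$, where
\begin{equation}\label{eq:split}
\xi(s)=\sqrt{2(\kappa-1)}\int_{s_0}^s e^{-\kappa(s-u)}e^{-u}\,\dd B_u,\qquad y'=\kappa\big(m(y+\xi,e^{-s})-y\big),\qquad y(s_0)=z(s_0).
\end{equation}
The noise only perturbs the argument of the denoiser, and the perturbation tends to zero. Both the confinement and the cycle tolerate a small perturbation of this kind. Freezing the denoiser over a short step is another such perturbation.

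\section{Discussion}\label{sec:disc}

The convergence hypothesis in the patch mosaic theorem is false in general, and false for typical large training sets. When it fails, the output keeps depending on the stopping noise level, however small that level is. We leave the following questions open.
\begin{itemize}
\item \textbf{Size of the effect.} Our constants are small, and our results concern the closed-form machines with a fixed window in the limit of zero noise. We do not estimate how many pixels oscillate on natural image datasets or in trained networks.
\item \textbf{DDPM.} We have proved Theorems \ref{thm:two} and \ref{thm:iid} only for DDIM.
\item \textbf{Other attractors.} We do not classify the possible limit sets of a non-convergent trajectory.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ambrogioni} L. Ambrogioni. How out-of-equilibrium phase transitions can seed pattern formation in trained diffusion models. arXiv:2603.20092, 2026.
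\bibitem{bechara} A. Bechara, N. Neogi, N. Iqbal, E. J. Bekkers, and M. Esteban-Casadevall. A Boltzmann kernel for discrete diffusion: How locality and equivariance explain creativity. arXiv:2611.37573, 2026.
\bibitem{biccari} U. Biccari, J. Huang, K. Liu, and E. Zuazua. Late-time dynamics of flow matching: Distance geometry and learning. arXiv:2611.27653, 2026.
\bibitem{cwc} R. Cao, Y. Wu, and N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.
\bibitem{flokas} L. Flokas, E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. \emph{NeurIPS}, 2020.
\bibitem{gh} A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games Econom. Behav.} 11, 1995.
\bibitem{glass} L. Glass and J. S. Pasternack. Stable oscillations in mathematical models of biological control systems. \emph{J. Math. Biol.} 6, 1978.
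\bibitem{ho} J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{hopfield} J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. \emph{PNAS} 81, 1984.
\bibitem{kg} M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. \emph{ICML}, PMLR 267:28795--28831, 2025.
\bibitem{lz} K. Liu and E. Zuazua. Convergence of singular dynamics driven by mixed logarithmic heat gradients. arXiv:2605.12231, 2026.
\bibitem{neogi} N. Neogi and N. Iqbal. Information spreading in diffusion models from effective field theory. arXiv:2608.14308, 2026.
\bibitem{niedoba} M. Niedoba, B. Zwartsenberg, K. Murphy, and F. Wood. Towards a mechanistic explanation of diffusion model generalization. \emph{ICML}, 2025.
\bibitem{permenter} F. Permenter and C. Yuan. Interpreting and improving diffusion models from an optimization perspective. \emph{ICML}, 2024.
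\bibitem{shapley} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964.
\bibitem{ddim} J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. \emph{ICLR}, 2021.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{wan} Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics with respect to data geometries and denoisers. arXiv:2412.18730.
\end{thebibliography}

\appendix

\section{Technical lemmas}

In this appendix $\kappa\in\{1,2\}$. Let $R$ bound the absolute values of all training pixels, and write $v(s)=\sum_i v_i(z(s),e^{-s})$.

\begin{lem}[Noise]\label{lem:noise}
The coordinates of $\xi$ in \eqref{eq:split} are i.i.d.\ and tend to zero almost surely. For every $\delta>0$ we have $\Prob(\sup_s|\xi_j(s)|\le\delta)>0$.
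\end{lem}
\begin{proof}
If $\kappa=1$, then $\xi=0$. If $\kappa=2$, then $\xi_j(s)=e^{-2s}W_j(e^{2s}-e^{2s_0})$ for independent Brownian motions $W_j$, and $W_j(t)/t\to0$. So $\xi_j$ is a centered Gaussian element of the separable Banach space $C_0([s_0,\infty))$. Such an element lies in every ball about the origin with positive probability.
\end{proof}

\begin{lem}[Posteriors concentrate on nearest patches]\label{lem:near}
If $\varphi^*$ makes up a fraction at least $\nu$ of $\cP_i$, then the patches with $\|z_{\Omega_i}-\varphi\|^2\ge\|z_{\Omega_i}-\varphi^*\|^2+\gamma$ have total posterior probability at most $\nu^{-1}e^{-\gamma/2\sigma^2}$.
\end{lem}
\begin{proof}
Keep only the copies of $\varphi^*$ in the normalizing sum.
\end{proof}

\begin{lem}[Variance bound]\label{lem:budget}
Almost surely, $\displaystyle\limsup_{s\to\infty}\frac1s\int_{s_0}^s e^{2u}v(u)\,\dd u\le d$.
\end{lem}
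\begin{proof}
Fix the continuous path $\xi$. The map $y(s_0)\mapsto y(s)$ is a diffeomorphism. Since $\partial m_i/\partial z_i=v_i/\sigma^2$, Liouville's formula gives its Jacobian determinant as
\begin{equation}\label{eq:jac}
J_s=\exp\Big(\kappa\int_{s_0}^s\big(e^{2u}v(u)-d\big)\dd u\Big).
\end{equation}
For $M\ge R$, the cube $Q=[-M,M]^d$ is mapped into itself, so $\int_QJ_s\le\vol(Q)$. Summing over positive integers $k\ge s_0$, we get $\sum_kk^{-2}J_k<\infty$ almost everywhere on $Q$. Thus almost every seed has $J_k\le k^2$ for all large $k$. This gives the bound along integers, and hence along all $s$ because $v\ge0$. Fubini's theorem finishes the proof.
\end{proof}

\begin{lem}[Intervals of small variance]\label{lem:calm}
For every $\eps>0$ there is $h>0$ such that, almost surely, there are arbitrarily late intervals of length $h$ on which $v<\eps^2$.
\end{lem}
\begin{proof}
Let $h\in(0,1]$. Let $\tau_1$ be the first time after $\max(s_0,-\frac12\log h)$ at which $v\ge\eps^2$, and let $\tau_{j+1}$ be the first such time in $[\tau_j+h,\infty)$. Put $\rho_j=e^{-2\tau_j}\le h$ and $I_j=[\tau_j,\tau_j+\rho_j]$. Let $G_j$ be the event that $\tau_j=\infty$ or
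\[
\sup_{s\in I_j}\Big\|\int_{\tau_j}^se^{-u}\,\dd B_u\Big\|\le\sqrt{2d}\,\rho_j .
\]
In the filtration of the seed and $B$, we have $G_j\in\mathcal F_{\tau_{j+1}}$, and Doob's inequality gives $\Prob(G_j\mid\mathcal F_{\tau_j})\ge1/2$. By the strong law for bounded martingale differences, almost surely at least $(1/2-o(1))k$ of $G_1,\dots,G_k$ occur.

By \eqref{eq:split} and Lemma \ref{lem:noise}, $\|z(s)\|_\infty\le R+1$ for all large $s$. So if $j$ is large, $\tau_j<\infty$ and $G_j$ occurs, then $z$ moves by at most $C\rho_j$ on $I_j$. On this interval, $e^{2s}$ is at most $e^2/\rho_j$ and changes by at most $e^2$. Hence each log-weight
\[
e^{2s}\big(\langle z_{\Omega_i},\varphi\rangle-\|\varphi\|^2/2\big)
\]
changes by a bounded amount, and each posterior probability changes by a bounded factor. A variance is the minimum over $b$ of the mean of $(\varphi_i-b)^2$, so $v$ also changes by a bounded factor. Therefore $\int_{I_j}e^{2u}v(u)\,\dd u\ge c_1\eps^2$, where $c_1>0$ depends only on $R$ and $d$.

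If the conclusion fails, then all $\tau_j$ are finite and eventually $\tau_{j+1}\le\tau_j+2h$. The $I_j$ have disjoint interiors, so the $\limsup$ in Lemma \ref{lem:budget} is then at least $c_1\eps^2/(4h)$. For $h<c_1\eps^2/(4d)$ this has probability zero.
\end{proof}

We next describe the convex sets that force oscillation. Let $\alpha\neq\beta$ be coordinates and $r>0$. Let $K=\prod_jK_j$ be a product of closed intervals, where points and $\R$ are allowed, with $K_\alpha=[c_\alpha-r,c_\alpha+r]$ and $K_\beta=[c_\beta-r,c_\beta+r]$. Put $U=\{j:K_j\ne\R\}$ and
\[
X(z)=\frac{(z_\alpha-c_\alpha)+2(z_\beta-c_\beta)}r,\qquad Y(z)=\frac{(z_\beta-c_\beta)-2(z_\alpha-c_\alpha)}r .
\]

\begin{defn}
The box $K$ is a \emph{rotor} with parameters $\eta\in(0,1/300]$ and $\sigma_*>0$ if the following hold for all $\sigma\le\sigma_*$ and $z\in K^{3\eta r}$:
\begin{enumerate}
\item[(R1)] $m(z,\sigma)\in K^{\eta r}$;
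\item[(R2)] $|m_\alpha(z,\sigma)-c_\alpha-r\sgn X(z)|\le\eta r$ whenever $|X(z)|\ge0.01$;
\item[(R3)] $|m_\beta(z,\sigma)-c_\beta-r\sgn Y(z)|\le\eta r$ whenever $|Y(z)|\ge0.01$.
\end{enumerate}
An \emph{entry point} is a point $a\in K$ with $a_\alpha=c_\alpha-r$ and $a_\beta=c_\beta+r$.
\end{defn}

\begin{lem}[Rotors prevent convergence]\label{lem:rotor}
Let $K$ be a rotor with entry point $a$. Let $y$ be locally Lipschitz on $[s_*,\infty)$, with $y'=\kappa(m(\hat z(s),\hat\sigma(s))-y)$ almost everywhere. Suppose that for all $s\ge s_*$ and $j\in U$,
\[
\hat\sigma(s)\le\sigma_*,\qquad|\hat z_j(s)-y_j(s)|\le\eta r,\qquad|y_j(s_*)-a_j|\le\eta r .
\]
Then each of $X(y)\ge1$ and $X(y)\le-1$ holds at arbitrarily late times. In particular, $\max(\osc y_\alpha,\osc y_\beta)\ge2r/3$.
\end{lem}
\begin{proof}
\emph{Confinement.} While $y\in K^{2\eta r}$, we have $\hat z\in K^{3\eta r}$, so $m(\hat z,\hat\sigma)\in K^{\eta r}$. Since $K^{\eta r}$ is convex, it follows as in \cite{cwc} that
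\[
\frac{\dd}{\dd s}\dist(y,K^{\eta r})\le-\kappa\dist(y,K^{\eta r}).
\]
This distance starts at zero, so it remains zero.

\emph{Rotation.} Rescale time so that $\kappa=1$, and write $X,Y$ for $X(y),Y(y)$. They differ from $X(\hat z),Y(\hat z)$ by at most $3\eta\le0.01$. By (R1)--(R3), there are $F(s),G(s)\in[-1,1]$ such that
\begin{equation}\label{eq:incl}
|X'-(F+2G-X)|\le0.01,\qquad|Y'-(G-2F-Y)|\le0.01,
\end{equation}
with $F=\sgn X$ when $|X|\ge0.02$ and $G=\sgn Y$ when $|Y|\ge0.02$. We claim that from $\{X\ge0.02,\,Y\ge1\}$ the path reaches $\{-Y\ge0.02,\,X\ge1\}$.

While $Y\ge0.02$, we have $G=1$ and $X'\ge0.99-X$, so $X$ stays at least $0.02$ and $F=1$. Thus $X'\ge2.99-X$ and $|Y'+1+Y|\le0.01$. So $Y$ reaches $0.02$ after a finite time $t$, with $e^{-t}\le1.03/2.01$. At that time $X\ge2.99(1-e^{-t})>1.45$.

We always have $X'\ge-3.01-X$. During the next $0.05$ units of time, therefore, $X\ge4.46e^{-0.05}-3.01>1$ and $F=1$. In that period $Y'\le-0.97$ as long as $Y\ge-0.02$. Hence $Y$ reaches $-0.02$ within time $0.04/0.97<0.05$, which proves the claim.

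The constraints \eqref{eq:incl} and the sign rules are invariant under the quarter turn $(X,Y,F,G)\mapsto(-Y,X,-G,F)$, so the claim can be iterated. It applies at time $s_*$ because $(X(a),Y(a))=(1,3)$. Each quarter turn takes time at least $\log(2.01/1.03)$. Finally, $2\le\osc X\le(\osc y_\alpha+2\osc y_\beta)/r$.
\end{proof}

\section{Proofs common to DDIM and DDPM}\label{app:both}

\subsection{Proof of Theorem \ref{thm:limit}}\label{pf:limit}

Let $A_i$ be the finite set of central values in $\cP_i$, and let $A=\prod_iA_i$. Work on the event that Lemma \ref{lem:calm} holds for all rational $\eps>0$ and that $\xi\to0$. Suppose $z(s)\to a$, so that also $y(s)\to a$.

Take a rational $\eps$ so small that distinct elements of each $A_i$ are more than $4\eps$ apart. If $v(s)<\eps^2$, there is a unique $b\in A$ with $\|m(z(s),e^{-s})-b\|_\infty<\eps$. By Chebyshev's inequality, the patches with $\varphi_i=b_i$ then have posterior probability at least $8/9$. By continuity, $b$ is constant on each interval given by Lemma \ref{lem:calm}. Choose such intervals $[u_k,u_k+h]$ with $u_k\to\infty$ and a common $b$. Since
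\[
\kappa\int_{u_k}^{u_k+h}(m-y)\,\dd s=y(u_k+h)-y(u_k)\to0,
\]
we get $\|a-b\|_\infty\le\eps$. As $\eps$ can be arbitrarily small, $a\in A$, and therefore $b=a$.

At the times $u_k$, the patches with $\varphi_i=a_i$ thus have posterior probability at least $8/9$. By Lemma \ref{lem:near}, the probability of the patches that are not nearest to $a_{\Omega_i}$ tends to zero. So some nearest patch has $\varphi_i=a_i$. \qed

\subsection{Proof of Theorem \ref{thm:three}}\label{pf:three}

For each of the three machines, every patch in a dictionary makes up at least $1/192$ of it, because the images repeat from tile to tile. The dashes stay two pixels away from the border. In the boundary-broken machine, the dictionaries of border pixels therefore contain only zero patches.

\subsubsection*{Step I: every tile carries a rotor}

Fix a tile, and call its rows 3--5 the \emph{block}. Let $\alpha$ and $\beta$ be the second and third pixels of its dash. Define
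\[
K_j=\begin{cases}[150,151]&\text{for }j=\alpha,\beta,\\ \{200\}&\text{for the two ends of the dash},\\ \{0\}&\text{for the other 20 pixels of the block},\\ [0,200]&\text{for pixels outside the block whose window meets it},\end{cases}
\]
and $K_j=\R$ otherwise. Thus $r=1/2$. For $z\in K$, write $z_\alpha=150+p$ and $z_\beta=150+q$ with $p,q\in[0,1]$. Then $X=2p+4q-3$ and $Y=2q-4p+1$. We first find the nearest patches when $z\in K$.

Every training pixel is zero, a middle value in $[148,152]$, or an end value in $[197,200]$. A patch with nonzero center vanishes outside its middle row. Up to reflection, that row is $(0,e,\mu)$ or $(e,\mu,\mu')$, where $e$ is an end value and $\mu,\mu'$ are middle values.

\emph{The 20 zero pixels.} For the LS machine and for border pixels, all central values in the dictionary are zero. Otherwise the dictionary contains the zero patch. The pixel and at least one of its horizontal neighbors are zero in $z$, and the other horizontal neighbor lies in $[0,200]$. So for a patch $\varphi$ with nonzero center, the excess $\|z_{\Omega_i}-\varphi\|^2-\|z_{\Omega_i}\|^2$ is at least
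\[
e^2+\mu^2-400\mu\ge197^2+48^2-200^2>1\quad\text{or}\quad e^2+\mu^2+\mu'^2-400e\ge2\cdot148^2-200^2>1,
\]
according to its form.

\emph{The four dash pixels.} The dictionary contains the three training patches at the same position. Their squared distances to the window of $z$ are:
\[
\begin{array}{l|ccc}
&D_1&D_2&D_3\\\hline
\text{left end}&2+p^2&(p-1)^2&(p+2)^2\\
\alpha&2+p^2+q^2&(p-1)^2+(q-2)^2&(p+2)^2+(q-1)^2\\
\beta&6+p^2+q^2&9+(p-1)^2+(q-2)^2&(p+2)^2+(q-1)^2\\
\text{right end}&6+q^2&9+(q-2)^2&(q-1)^2
\end{array}
\]
All entries are at most $14$. Every other patch differs from the window in the type (zero, middle or end) of some entry, so its squared distance is at least $45^2$. Denote the three entries of a row by $d_1,d_2,d_3$.
\begin{itemize}
\item At the left end $d_1-d_2\ge1$, and $D_2,D_3$ both have the value $200$ there.
\item At the right end $\min(d_1,d_2)-d_3\ge5$, and $D_3$ has the value $200$ there.
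\item At $\alpha$, $d_3-d_1=3+4p-2q\ge1$ and $d_1-d_2=X$. The values of $D_1,D_2$ there are $150,151$.
\item At $\beta$, $d_2-d_1=8-2p-4q\ge2$ and $d_1-d_3=Y$. The values of $D_1,D_3$ there are $150,151$.
\end{itemize}

Now take $\eta=10^{-7}$. Moving $z$ by at most $3\eta r$ in each coordinate changes a difference of two squared distances by at most $2\cdot9\cdot200\cdot3\eta r=5400\eta$. It changes $X$ and $Y$ by at most $9\eta$. On $K^{3\eta r}$, all the comparisons above therefore keep a margin of at least $1/200$, including those given by $X$ or $Y$ when these are at least $0.01$ in absolute value. Also $m_j\in[0,200]$ always. By Lemma \ref{lem:near}, $K$ is a rotor for some absolute constant $\sigma_*>0$.

\subsubsection*{Step II: a local event leads into the rotor}

We treat \eqref{eq:flow} and \eqref{eq:disc} together. In both cases $z=y+\xi$, with $\xi$ as in \eqref{eq:split} and
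\[
y'=\kappa\big(m(z(\hat s),e^{-\hat s})-y\big),
\]
where $\hat s$ is either $s$ or the last grid point not exceeding $s$. Assume $\Delta\le1$, and fix $s_*>s_0$ with $e^{1-s_*}\le\sigma_*$. The constants below do not depend on $N$ or on the tile.

Choose an entry point $a\in[0,200]^d$. Let $y^*$ solve $(y^*)'=\kappa(m(y^*,e^{-s})-y^*)$ on $[s_0,s_*]$, with terminal value $y^*(s_*)=a$. Since $\|m\|_\infty\le200$, we have $\|y^*\|_\infty\le M$ for a constant $M\ge200$. Derivatives of $m_j$ are posterior covariances. So there is a constant $\Lambda$ such that, for $s\in[s_0,s_*]$, the function $m_j(z,e^{-s})$ is $\Lambda$-Lipschitz in $z_{\Omega_j}$ for the $\ell^\infty$ norm, and $\Lambda$-Lipschitz in $s$ when $\|z\|_\infty\le M$. Put $L=\kappa\Lambda(s_*-s_0)$. Choose an integer $\rho$, and then $\delta>0$, such that
\begin{equation}\label{eq:choice}
(2M+1)\frac{L^\rho}{\rho!}+\delta(1+3L)e^L\le\eta r,\qquad2\delta\le\eta r .
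\end{equation}
Take $\Delta\le\delta/(4M+2)$.

Let $U_k$ be the set of pixels within $\ell^\infty$ grid distance $k$ of $U$. Let $\mathcal E$ be the event that
\[
|z_j(s_0)-y_j^*(s_0)|\le\delta\quad\text{and}\quad\sup_s|\xi_j(s)|\le\delta\qquad\text{for all }j\in U_\rho .
\]
The size of $U_\rho$ is bounded, so Lemma \ref{lem:noise} gives $\Prob(\mathcal E)\ge p_*$ for a constant $p_*>0$. On $\mathcal E$, for $j\in U_\rho$ and all $s$, we have $|y_j|\le M+1$ and $|y_j'|\le4M+2$. Hence $|z_j(\hat s)-y_j(s)|\le2\delta$, and also $|s-\hat s|\le\delta$.

For $s\le s_*$, let $E_k(s)=\max_{j\in U_k}|y_j(s)-y_j^*(s)|$. The windows of pixels in $U_k$ lie in $U_{k+1}$. On $\mathcal E$ this gives
\[
E_\rho\le2M+1,\qquad E_k(s)\le\delta+\kappa\Lambda\int_{s_0}^s\big(E_{k+1}(u)+3\delta\big)\dd u\quad(k<\rho).
\]
Iterating and using \eqref{eq:choice}, we get $E_0(s_*)\le\eta r$. So Lemma \ref{lem:rotor} applies on $\mathcal E$. In the discrete case $y$ moves along a line segment during each step, so $X(y)\ge1$ and $X(y)\le-1$ also occur at arbitrarily late grid points. Since $\xi\to0$, in both cases one of the pixels $\alpha,\beta$ has oscillation at least $2r/3=1/3$.

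\subsubsection*{Step III: many independent tiles}

Each set $U_\rho$ meets boundedly many of the corresponding sets of other tiles. We can therefore select $k\ge c_1N^2$ tiles for which these sets are disjoint, with $c_1>0$ constant. Their events $\mathcal E$ are independent. By the Chernoff bound, at least $p_*k/2$ of them occur, except with probability $e^{-p_*k/8}$. Take $c_0=p_*c_1/8$. \qed

\section{Remaining proofs for DDIM}

In this appendix $\kappa=1$, so $z=y$.

\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}

Write the two images as $c\pm b$, and put $w_i=b_i^2$. A coordinate with $b_i=0$ converges to $c_i$ and does not affect any posterior. We discard these coordinates and assume that some remain. Define
\[
h_i=\sum_{j\in\Omega_i}b_j(z_j-c_j),\qquad\ell_i=e^{2s}h_i,\qquad\mu_i=\tanh\ell_i,\qquad q_i(\mu)=\sum_{j\in\Omega_i}w_j\mu_j .
\]
Then $m_i=c_i+b_i\mu_i$ and $v_i=w_i(1-\mu_i^2)$, and \eqref{eq:flow} gives
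\begin{equation}\label{eq:logit}
h_i'=q_i(\mu)-h_i,\qquad\ell_i'=\ell_i+e^{2s}q_i(\mu).
\end{equation}
Call a sign vector $\chi$ \emph{stable} if $\chi_iq_i(\chi)\ge0$ for all $i$. This says exactly that $a^\chi=(c_i+b_i\chi_i)_i$ is a mosaic. Fix a seed for which Lemma \ref{lem:budget} holds.

\subsubsection*{Step I: the denoiser has small total variation}

Let $\Psi(\mu)=\int_0^\mu\operatorname{artanh}(t)\,\dd t\in[0,\log2]$, and consider the bounded function
\[
\mathcal H(s)=\frac12\sum_iw_i\mu_iq_i(\mu)+e^{-2s}\sum_iw_i\Psi(\mu_i).
\]
We have $j\in\Omega_i$ if and only if $i\in\Omega_j$. Using this symmetry and \eqref{eq:logit},
\[
\mathcal H'=\sum_iw_i\mu_i'\big(q_i(\mu)+e^{-2s}\ell_i\big)+O(e^{-2s})=e^{-2s}\sum_iv_i(\ell_i')^2+O(e^{-2s}).
\]
Hence $\int_{s_0}^\infty e^{-2u}\sum_iv_i(\ell_i')^2\,\dd u<\infty$. Since $w_i|\mu_i'|=v_i|\ell_i'|$, the Cauchy--Schwarz inequality and Lemma \ref{lem:budget} give
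\begin{equation}\label{eq:tv}
\int_{s_0}^s\sum_i|\mu_i'|\,\dd u=O(\sqrt s).
\end{equation}

\subsubsection*{Step II: stable signs capture the trajectory}

Call a time $s$ \emph{sharp} if $e^{2s}v(s)\le2d$. By Lemma \ref{lem:budget}, sharp times have lower density at least $1/2$. Because $1-\tanh^2\ell\ge e^{-2|\ell|}$, at a large sharp time the signs $\chi_i=\sgn\ell_i(s)$ satisfy
\begin{equation}\label{eq:sharp}
\chi_i\ell_i(s)\ge s-C_1\qquad\text{for all }i,
\end{equation}
where $C_1$ depends only on the training images.

Suppose that \eqref{eq:sharp} holds with $\chi$ stable and $s$ large. For $u\ge s$, as long as $\chi_i\ell_i(u)\ge u-C_1-1$ for all $i$, we have $\|\mu(u)-\chi\|_\infty\le Ce^{-2u}$. Stability and \eqref{eq:logit} then give $\chi_i\ell_i'\ge\chi_i\ell_i-C\ge1$. So these inequalities persist forever. Consequently $\mu\to\chi$ and $z\to a^\chi$.

\subsubsection*{Step III: stable signs occur}

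Suppose instead that the signs at all large sharp times are unstable. There are finitely many sign vectors. So there are $\gamma>0$ and $\eps\in(0,1/2)$ such that every unstable $\chi$ has a coordinate $i$ with $\chi_iq_i(\mu)\le-\gamma$ whenever $\|\mu-\chi\|_\infty\le2\eps$. While $\mu$ stays in this neighborhood, we have both $\chi_ih_i>0$ and $\chi_ih_i'\le-\gamma$. Since $h_i$ is bounded, $\mu$ must leave the neighborhood within a fixed time $L$.

At a large sharp time, $\|\mu-\chi\|_\infty\le\eps$. Each such time therefore begins an interval of length $L$ on which $\mu$ has total variation at least $\eps$. Sharp times have lower density at least $1/2$, so a greedy choice finds at least $(1/2-o(1))s/L$ such intervals with disjoint interiors before time $s$. This contradicts \eqref{eq:tv}, and convergence follows from Step II.

For a black and a white image, the LS and ELS machines coincide. With one channel, a window has an odd number of coordinates and all $w_j$ are equal. So $\chi$ is stable exactly when each pixel agrees with the strict majority of its window, and then $\chi_iq_i(\chi)>0$ for all $i$. For large $s$, \eqref{eq:sharp} holds whenever $z(s)$ is in a small neighborhood of $a^\chi$. The flow is a diffeomorphism of $\R^d$, so this has positive probability, and Step II applies. \qed

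\subsection{Proof of Theorem \ref{thm:iid}}\label{pf:iid}

Choose a closed ball $\mathcal B\subset(0,1)^d$ on which $f>0$. Let $g_i$ be the intensity of the patches that one training image contributes to $\cP_i$. It is a marginal of $f$ for the LS machine and a sum of $N^2$ marginals for the ELS machine. It is bounded, and it is Lipschitz on the unit cube. Hence, for all $c\in\mathcal B$ and $\varphi\in\R^{\Omega_i}$,
\begin{equation}\label{eq:g}
g_i(c_{\Omega_i})\ge1/C,\qquad|g_i(\varphi)-g_i(c_{\Omega_i})|\le C\|\varphi-c_{\Omega_i}\|.
\end{equation}
All constants in this proof are independent of $n$ and $c$.

Put $\eps=n^{-1/D}$. Around a point $c\in\mathcal B$ we use the rescaled variables
\[
u=(z-c)/\eps,\qquad\psi=(\varphi-c_{\Omega_i})/\eps,\qquad\vartheta=\sigma/\eps .
\]
Posterior probabilities keep their form in these variables. We write $\langle\cdot\rangle_i$ for the posterior expectation at $(u,\vartheta)$, and $\tilde m_i=\langle\psi_i\rangle_i$. The flow becomes $\dd u/\dd\log\vartheta=u-\tilde m$. We will find a set of centers $c$, of volume bounded below, that carry rotors whose entry points are reached with density bounded below.

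\subsubsection*{Step I: the local configuration occurs on a set of positive volume}

Let $\alpha,\beta$ be coordinates of two horizontally adjacent pixels, and let $\eta=1/(300\sqrt D)$. Assign to the pixel of $\alpha$ the two \emph{templates} $\pm(e_\alpha+2e_\beta)$. Assign $\pm(e_\beta-2e_\alpha)$ to the pixel of $\beta$, and the single template $0$ to every other pixel. Let $\mathcal L(c)$ be the event that the rescaled dictionary of each pixel has exactly one element within distance $\eta/2$ of each of its templates, and no other element of norm at most $10$.

This event prescribes the numbers of patches in finitely many regions of diameter $O(\eps)$. Consider the regions for two centers $c,c'$ whose $2d$ coordinates are all distinct. Identify all windows by translation. For large $n$ the regions are then disjoint. Since $P<N$, two different windows of one image together cover at least $D+1$ coordinates. As $f$ is bounded, one image contributes two or more patches to these regions with probability $O(\eps^{D+1})=o(1/n)$. Its expected contribution to a region of rescaled volume $V$ around $c_{\Omega_i}$ is $(g_i(c_{\Omega_i})V+o(1))/n$, and similarly for $c'$. By taking generating functions, the counts converge in law to independent Poisson variables with positive means.

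Consequently $\Prob(\mathcal L(c))\to\pi(c)>0$ and $\Prob(\mathcal L(c)\cap\mathcal L(c'))\to\pi(c)\pi(c')$ for almost every $c,c'$. Bounded convergence of the first two moments gives
\begin{equation}\label{eq:vol}
\vol\{c\in\mathcal B:\mathcal L(c)\text{ occurs}\}\ \longrightarrow\ \pi_0:=\int_{\mathcal B}\pi(c)\,\dd c>0\qquad\text{in probability}.
\end{equation}

\subsubsection*{Step II: fluctuations at all larger scales}

Let $Q$ be one of the functions $x\mapsto e^{-\|x\|^2/2}$ or $x\mapsto x_j^2e^{-\|x\|^2/2}$ on $\R^{\Omega_i}$, and define
\[
S_{i,Q}(u,\vartheta)=\vartheta^{-D}\sum_{\psi}Q\big((\psi-u_{\Omega_i})/\vartheta\big),
\]
where the sum runs over the rescaled dictionary. Each $Q$ has integral $(2\pi)^{D/2}$. By $n\eps^D=1$ and \eqref{eq:g},
\begin{equation}\label{eq:mean}
\E S_{i,Q}(u,\vartheta)=(2\pi)^{D/2}g_i(c_{\Omega_i})+O\big(\eps(\|u\|_\infty+\vartheta)\big).
\end{equation}
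Let
\[
\Gamma(c)=\max_{i,Q}\ \sup\big\{\vartheta\,|S_{i,Q}(u,\vartheta)-\E S_{i,Q}(u,\vartheta)|:\ \vartheta\ge1,\ \|u\|_\infty\le\vartheta^{3/2}\big\}.
\]
We claim that $\E\Gamma(c)^2\le C$.

For an integer $k\ge0$, write $(u_{\Omega_i},\vartheta)=2^k(x,t)$ with $t\in[1,2]$. The relevant pairs $(x,t)$ are covered by $C2^{kD/2}$ unit cubes in $\R^D\times[1,2]$. Every derivative in $(x,t)$ of order at most $D+1$ of a single term of $S_{i,Q}$ is bounded by $C2^{-kD}\exp(-\|2^{-k}\psi-x\|^2/16)$. The images are independent, and each contributes at most $N^2$ patches, each with a bounded density. So the corresponding derivative of $S_{i,Q}$ has variance at most
\[
Cn\,2^{-2kD}(2^k\eps)^D=C2^{-kD}.
\]
By the Sobolev embedding $H^{D+1}\subset C^0$ on a unit cube of $\R^{D+1}$, the expected supremum of $|S_{i,Q}-\E S_{i,Q}|^2$ over one cube is at most $C2^{-kD}$. Hence $\E\Gamma(c)^2\le C\sum_k2^{2k}2^{kD/2}2^{-kD}$, which is finite because $D\ge9$.

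It follows that $\E\vol\{c\in\mathcal B:\Gamma(c)>H\}\le C/H^2$. By Markov's inequality and \eqref{eq:vol}, we can fix $H=H(\delta)$ such that for large $n$, with probability at least $1-\delta$, the set
\[
\mathcal G=\{c\in\mathcal B:\ \mathcal L(c)\text{ occurs and }\Gamma(c)\le H\}
\]
has volume at least $\pi_0/2$. Fix such a training set and a point $c\in\mathcal G$. From now on, constants may depend on $H$.

\subsubsection*{Step III: the point $c$ is the center of a rotor}

In rescaled variables, let $K=\{u:|u_\alpha|,|u_\beta|\le1,\ u_j=0\text{ otherwise}\}$, so that $r=1$. If $u\in K^{3\eta}$, then $\|u_{\Omega_i}\|\le2$. The templates and the patches near them are within distance $5$ of $u_{\Omega_i}$, and all other patches are at distance at least $8$. Using $\Gamma(c)\le H$ and \eqref{eq:mean} at $\vartheta=2$,
\[
\sum_\psi\big(1+\|\psi-u_{\Omega_i}\|^2\big)e^{-\|\psi-u_{\Omega_i}\|^2/8}\le C .
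\]
For $\vartheta\le2$, the distant patches therefore have total unnormalized weight and first moment at most $Ce^{-64/2\vartheta^2}$. Each nearby patch has weight at least $e^{-25/2\vartheta^2}$. So deleting the distant patches changes $\tilde m_i$ by at most $Ce^{-39/2\vartheta^2}$. After the deletion, $\tilde m\in K^{\eta/2}$.

For the two remaining patches $\psi^\pm$ at the pixel of $\alpha$,
\[
\Big|\,\|u_{\Omega_\alpha}-\psi^-\|^2-\|u_{\Omega_\alpha}-\psi^+\|^2-4X(u)\Big|\le10\eta<0.02 .
\]
If $|X(u)|\ge0.01$, the patch with the sign of $X(u)$ is thus nearer by a margin of at least $0.02$ in squared distance. Its central value is within $\eta/2$ of $\sgn X(u)$. The same argument applies to $\beta$ and $Y$. Hence there is a constant $\theta\in(0,1]$ such that (R1)--(R3) hold for all $\vartheta\le\theta$.

Put $s_*=-\log(\theta\eps)$ and $a(c)=c+\eps(e_\beta-e_\alpha)$. By Lemma \ref{lem:rotor}, the trajectory with $z(s_*)=a(c)$ has $\max_i\osc z_i\ge2\eps/3$.

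\subsubsection*{Step IV: the density of $z(s_*)$ at $a(c)$ is bounded below}

We follow this trajectory backward in time. By \eqref{eq:g}, \eqref{eq:mean} and $\Gamma(c)\le H$, there are constants $A\ge1$ and $\rho>0$ such that, for all $j\in\Omega_i$,
\begin{equation}\label{eq:fine}
\frac{\langle(\psi_j-u_j)^2\rangle_i}{\vartheta^2}\le1+C\Big(\frac1\vartheta+\eps(\|u\|_\infty+\vartheta)\Big)\le2
\end{equation}
whenever $\vartheta\ge A$, $\|u\|_\infty\le\vartheta^{3/2}$ and $\eps(\|u\|_\infty+\vartheta)\le\rho$. Indeed, the left side is a ratio of two of the sums $S_{i,Q}$.

The quantity $\langle\|\psi-u_{\Omega_i}\|^2\rangle_i$ is nondecreasing in $\vartheta$, since its derivative is $\vartheta^{-3}$ times a variance. Put $\bar\vartheta=\vartheta+A+\|u\|_\infty^{2/3}$. Applying \eqref{eq:fine} at $(u,\bar\vartheta)$ gives, at $(u,\vartheta)$,
\begin{equation}\label{eq:crude}
\langle\|\psi-u_{\Omega_i}\|^2\rangle_i\le2D\bar\vartheta^2\qquad\text{provided that }\eps(\|u\|_\infty+\bar\vartheta)\le\rho .
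\end{equation}
As long as this proviso holds and $\vartheta\ge\theta$, Young's inequality gives
\[
\Big\|\frac{\dd u}{\dd\log\vartheta}\Big\|_\infty\le\sqrt{2D}\,\bar\vartheta\le\frac12\|u\|_\infty+C\vartheta .
\]
The trajectory has $\|u\|_\infty=1$ at $\vartheta=\theta$. Gr\"onwall's inequality therefore yields a constant $C_*$ with
\begin{equation}\label{eq:back}
\|u\|_\infty+\bar\vartheta\le C_*\vartheta .
\end{equation}
Put $\bar\sigma=\min(\rho/(2C_*),e^{-s_0})$, and take $n$ so large that $\theta\eps<\bar\sigma$. For $\vartheta\le\bar\sigma/\eps$, the bound \eqref{eq:back} implies the proviso with $\rho/2$ in place of $\rho$. By continuity, both hold throughout $\theta\le\vartheta\le\bar\sigma/\eps$.

We now bound $\log J_{s_*}=\sum_i\int(v_i/\sigma^2-1)\,\dd\sigma/\sigma$ from \eqref{eq:jac}, where the integral runs over $\theta\eps\le\sigma\le e^{-s_0}$. Note that $v_i/\sigma^2\le\langle(\psi_i-u_i)^2\rangle_i/\vartheta^2$. Let $A'=\max(A,C_*^2)$, and take $n$ so large that $A'\eps\le\bar\sigma$.
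\begin{itemize}
\item For $\theta\le\vartheta\le A'$, \eqref{eq:crude} and \eqref{eq:back} give $v_i/\sigma^2\le2DC_*^2$. This range has bounded logarithmic length.
\item For $A'\le\vartheta\le\bar\sigma/\eps$, we have $\|u\|_\infty\le\vartheta^{3/2}$. So \eqref{eq:fine} gives $v_i/\sigma^2-1\le C(\vartheta^{-1}+\eps\vartheta)$, whose integral against $\dd\vartheta/\vartheta$ is bounded.
\item For $\bar\sigma\le\sigma\le e^{-s_0}$, we use $v_i\le1$.
\end{itemize}
Thus $J_{s_*}\le C$. Moreover, $\|z-c\|_\infty\le\rho$ at noise level $\bar\sigma$, and $\|z'\|_\infty\le\|z\|_\infty+1$ on the remaining bounded time interval. So $\|z(s_0)\|_\infty\le C$. The density of $z(s_*)$ at $a(c)$ is the Gaussian density of $z(s_0)$ at this initial point divided by $J_{s_*}$. It is therefore at least a constant $c_2>0$.

The set $a(\mathcal G)$ is a translate of $\mathcal G$, and $s_*$ does not depend on $c$. Hence $\Prob_{\mathrm{seed}}(z(s_*)\in a(\mathcal G))\ge c_2\pi_0/2$. By Step III, every such trajectory has $\max_i\osc z_i\ge\frac23n^{-1/D}$. \qed

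\end{document}
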